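# Stochastic Convex Optimization under Local Growth: The Dimension-Free Sample Complexity and Its Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated stochastic subgradient method (ASSG) of Xu, Lin and Yang reduces the objective gap of a $G$-Lipschitz stochastic convex problem from $\epsilon_0$ to $2\epsilon$ with $O(\kappa^2\log(\epsilon_0/\epsilon))$ samples, up to an iterated logarithm. Here $\kappa=cG/\epsilon^{1-\theta}$, and $c,\theta$ are the parameters of a growth condition imposed only on the $\epsilon$-sublevel set. We determine how far this can be improved by methods that see entire sample functions and reuse them freely. For known problem parameters and any fixed confidence level, the worst-case sample complexity over all dimensions is
$$(1+o(1))\,\frac{2\ln(\epsilon_0/\epsilon)}{-\ln(1-\kappa^{-2})}$$
as $\epsilon_0/\epsilon\to\infty$, uniformly over $\kappa\ge2$ and $\theta\in(0,1]$. The lower bound holds even for piecewise linear losses that share a minimizer. For $\theta<1$, a second construction approaches the same constant in dimension polynomial in $\kappa$ and $\epsilon_0/\epsilon$. The upper bound allows noise at the optimum and non-unique minimizers.

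## 1. Introduction

We study the number of samples needed to solve
$$\min_{w\in\mathcal K}F(w)\triangleq \mathrm E_\xi[f(w;\xi)],\tag{1}$$
where $\mathcal K\subseteq\mathbb R^d$ is convex and each $f(\cdot;\xi)$ is convex and $G$-Lipschitz. The basic tool is the stochastic subgradient (SSG) update
$$w_{i+1}=\Pi_{\mathcal K}[w_i-\gamma\,\partial f(w_i;\xi_i)].\tag{2}$$

Xu, Lin and Yang (2017) showed that growth of $F$ on its $\epsilon$-sublevel set alone is enough to accelerate (2). Their method ASSG-c runs $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$ stages. For failure probability $\delta$, each stage takes about $1728\,\kappa^2\log(K/\delta)$ new samples.

The factor $K$ looks like the cost of discarding data after every stage, and in low dimension it can be avoided. If the minimizer is unique, uniform convergence on the $\epsilon$-sublevel set and convexity show that empirical risk minimization succeeds with constant probability from $O(d\kappa^2)$ samples, whatever $\epsilon_0$ is. One might therefore hope that multiple passes, proximal steps or unlimited computation also remove $K$ from the dimension-free bound.

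We show that they do not, and we identify the leading constant.

- **Lower bound.** In high dimension, no method reduces the gap by a factor better than $\sqrt{1-\kappa^{-2}}$ per sample in the worst case (Theorem 1). For large $\kappa$, this means about $2\kappa^2\ln(\epsilon_0/\epsilon)$ samples. For $\theta<1$, polynomial dimension suffices to approach this constant (Theorem 2).
- **Upper bound.** For $\kappa\ge2$ and known parameters, this rate is attained asymptotically under the assumptions of ASSG (Theorem 3).

Thus, at fixed confidence, the factor $\log(K/\delta)$ and the numerical constant in the sample bound of ASSG can be improved, while the product $\kappa^2\log(\epsilon_0/\epsilon)$ cannot.

The difficulty in the lower bound is as follows. Suppose each sample reveals the projection of the minimizer onto a subspace of relative dimension $p$, and the loss is the norm of the projected error. Random coordinate subspaces leave a fraction $(1-p)^n$ of the space unseen after $n$ samples, but $F$ grows with slope only $p$ along an axis. Uniformly random subspaces give slope of order $\sqrt p$ in every direction, but they span the space after $1/p$ samples. We use interior products on alternating tensors to get both slope $\sqrt p$ in every direction and an unseen fraction $(1-p)^n$.

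## 2. Related Work

When the growth condition holds globally with $\theta<1$, the optimal order is $\epsilon^{-2(1-\theta)}$, with no logarithm (Ramdas & Singh, 2013; Juditsky & Nesterov, 2014). The local condition used here comes from Yang & Lin (2018) and Xu et al. (2017). The recent account of Avetisyan et al. (2026) describes restart bounds with fresh samples at every stage. Recent lower bounds under Łojasiewicz-type conditions (Masiha et al., 2026) concern gradient oracles.

If each sample supplies only one subgradient, a product $\kappa^2\log(1/\epsilon)$ already appears in noisy binary search (Burnashev & Zigangirov, 1974; Karp & Kleinberg, 2007). That argument does not bound sample complexity, because an entire sample function can expose the kink being searched for. Foster et al. (2019) study the same distinction for finding stationary points. For sharp polyhedral problems, empirical minimization eventually finds an exact solution (Shapiro & Homem-de-Mello, 2000).

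The closest lower bounds we know are those of Chadha, Cheng & Duchi (2022) for interpolation problems, under a different growth condition. Their examples are of erasure type: a sample is uninformative with some probability, or reveals a random part of the solution. For sharp Lipschitz objectives, erasure gives a bound of order $\kappa\log(\epsilon_0/\epsilon)$, and Theorem 1 improves this by a factor of $\kappa$. Theorem 2 also uses erasure, with a box constraint to control sparse directions. The construction in Theorem 1 was suggested by families of nearly commuting operators with no common approximate eigenvector, as in Bandeira et al. (2023) and Anschuetz et al. (2025).

The rate $\sqrt{1-\kappa^{-2}}$ is classical for deterministic sharp problems (Polyak, 1969; Goffin, 1977). Stochastic linear convergence is known under interpolation (Asi & Duchi, 2019) and, with extra logarithmic factors, under noise (Davis et al., 2024). Our algorithm reuses a small holdout sample by the method of adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016), applied to batches as in Feldman & Steinke (2017).

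## 3. Preliminaries

Let $\mathcal K_*$ and $F_*$ be the optimal set and optimal value of (1). Write $w^*$ for the point of $\mathcal K_*$ nearest to $w$, and put
$$\Delta(w)=\|w-w^*\|,\qquad \mathcal S_\epsilon=\{w\in\mathcal K:F(w)-F_*\le\epsilon\}.$$
The norm $\|\cdot\|$ is Euclidean.

**Assumption 1.** The set $\mathcal K$ is closed and convex, and $\mathcal K_*$ is nonempty and compact. A point $w_0\in\mathcal K$ with $F(w_0)-F_*\le\epsilon_0$ is given. Each $f(\cdot;\xi)$ is convex, with a measurable choice of subgradient satisfying $\|\partial f(w;\xi)\|\le G$ on $\mathcal K$.

**Definition 1.** $F$ satisfies the local growth condition (LGC) with $c>0$ and $\theta\in(0,1]$ if
$$\Delta(w)\le c\,(F(w)-F_*)^\theta\qquad\text{for all }w\in\mathcal S_\epsilon.\tag{3}$$

As in the analysis of ASSG, the level $\epsilon$ in (3) also sets the target accuracy $2\epsilon$. We assume $\epsilon_0>2\epsilon$ and define
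$$B=c\epsilon^\theta,\qquad \kappa=\frac{GB}{\epsilon},\qquad \rho=\frac{\epsilon_0}{\epsilon},\qquad L=\ln\rho,\qquad n_*=\frac{2\ln(\rho/2)}{-\ln(1-\kappa^{-2})}.$$
Rescaling the variable and the objective does not change $\kappa$, $\rho$ or $\theta$.

An *$n$-sample method* knows $\mathcal K,w_0,G,c,\theta,\epsilon_0,\epsilon$. It receives $n$ independent sample functions in their entirety and returns $\widehat w\in\mathcal K$, using any amount of computation and randomness. The *dimension-free sample complexity* $N=N(\kappa,\rho,\theta,\delta)$ is the least $n$ such that, for every $d$, $\mathcal K$ and $w_0$, some $n$-sample method guarantees
$$\Pr\big(F(\widehat w)-F_*\le2\epsilon\big)\ge1-\delta$$
on all problems satisfying Assumption 1 and (3).

The following consequence of convexity is the observation behind the work of Yang & Lin (2018).

**Lemma 1.** *Under (3), every $w\in\mathcal K$ satisfies $\Delta(w)\le B\max\{1,(F(w)-F_*)/\epsilon\}$.*

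*Proof.* This is immediate on $\mathcal S_\epsilon$. Otherwise, let $z$ be the point of the segment $[w^*,w]$ with gap $\epsilon$. Its nearest minimizer is also $w^*$, so $\|z-w^*\|\le B$. Convexity gives $(F(w)-F_*)/\Delta(w)\ge\epsilon/\|z-w^*\|\ge\epsilon/B$. ∎

We also use Hölder's inequality in the form
$$\mathrm E\sqrt X\ge\frac{(\mathrm EX)^{3/2}}{(\mathrm EX^2)^{1/2}}\qquad\text{for }X\ge0\text{ with }0<\mathrm EX^2<\infty.\tag{4}$$

## 4. Main Results

### 4.1. A Lower Bound for Every Growth Exponent

**Theorem 1.** *Fix $\kappa>1$, $G,R>0$, an integer $n\ge0$ and $\eta\in(0,1)$. There are a dimension $d$ and problems $F_a$ on $\mathcal K=\mathbb R^d$, indexed by $a\in\mathbb R^d$, with the following properties.*

1. *The sample is uniform over finitely many convex, piecewise linear, nonnegative, $G$-Lipschitz functions, all vanishing at $a$.*
2. *For all $w$, we have $\frac G\kappa\|w-a\|\le F_a(w)\le(1+\eta)\frac G\kappa\|w-a\|$.*
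3. *For every $n$-sample method there is an $a$ with $\|a\|\le R$ such that, with probability at least $1-\eta$,*
$$\|\widehat w-a\|\ge(1-\eta)R\,(1-\kappa^{-2})^{n/2}.$$

*Consequently, $N\ge n_*$ for all $\kappa>1$, $\rho>2$, $\theta\in(0,1]$ and $\delta\in(0,1)$.*

**Remark.** The bound does not depend on $\delta$. With fewer than $n_*$ samples, no positive success probability can be guaranteed in all dimensions.

### 4.2. Polynomial Dimension for $\theta<1$

**Theorem 2.** *Let $\theta\in(0,1)$, $\kappa\ge2$, $\eta\in(0,1)$ and $d\ge4\eta^{-1}\rho^2\kappa^{2/(1-\theta)}$. Suppose that*
$$n<\frac{2L-\ln32}{-\ln\big(1-(1+\eta)\kappa^{-2}\big)}.\tag{5}$$
*Then there is a cube $\mathcal K\subset\mathbb R^d$ on which every $n$-sample method has $F(\widehat w)-F_*>2\epsilon$ with probability at least $1-\eta$, for some problem satisfying Assumption 1 and (3).*

### 4.3. A Matching Method

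To attain the rate of Theorem 1, the step size in (2) should be close to $\Delta(w)/(\kappa G)$. The distance $\Delta(w)$ is unknown and fluctuates. Estimating it from new samples at every stage would spoil the leading constant, so we obtain all estimates from one small pool.

Rescale so that $G=B=1$, and write $\mu=1/\kappa$, so that $\epsilon=\mu$. For $\eta\in(0,1/60]$, set
$$b=\lceil\eta^2\kappa^2\rceil,\qquad \beta=1-(1-21\eta)\mu^2,\qquad K=\Big\lceil\frac{2L}{b\ln(1/\beta)}\Big\rceil,\qquad T=\lceil\kappa^2/\eta^4\rceil,$$
$$J=\Big\lceil\frac L{\ln(1+\eta)}\Big\rceil,\qquad r_j=\frac{(1+\eta)^j}\eta,\qquad Q=K(1+\lceil\log_2J\rceil),$$
$$s=\lceil512\kappa^2/\eta^2\rceil,\qquad \sigma=\frac\eta{\sqrt{8\ln(2Q)}},\qquad M=\Big\lceil\frac{\sqrt Q}{\sigma\eta}\Big\rceil .$$

Given $x\in\mathcal K$, $r>0$ and a batch $X=(\xi_1,\dots,\xi_s)$, let $\lambda=\mu/(4r)$, $y_1=x$, and
$$y_{i+1}=\Pi_{\mathcal K}\Big[y_i-\frac{\partial f(y_i;\xi_i)+\lambda(y_i-x)}{\lambda i}\Big],\qquad i=1,\dots,s.\tag{6}$$
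Up to a factor in the step size, this is the inner loop of the regularized method ASSG-r. Define
$$q_{x,r}(X)=\mathbf 1\{\|y_{s+1}-x\|>r\}.$$
The pool consists of $M$ independent batches $X_1,\dots,X_M$. The procedure $\mathrm{Test}(x,r)$ draws a new standard normal $Z$. It returns *far* if $\frac1M\sum_iq_{x,r}(X_i)+\sigma Z>\frac12$, and *near* otherwise.

**Algorithm 1: SSG with distance tests**

1. Draw the pool.
2. For $k=1,\dots,K$:
   - If $\mathrm{Test}(w_{k-1},r_0)$ returns near, go to step 3 with the current point.
   - Label index $0$ far and index $J$ near. Bisect with $\mathrm{Test}(w_{k-1},r_j)$ to find $j$ such that $j-1$ is labeled far and $j$ near.
   - Put $\widehat r_k=(1+2\eta)r_j$. From $w_{k-1}$, run $b$ steps of (2) with new samples and step size $\mu\widehat r_k$. Let $w_k$ be the last iterate.
3. From the current point, run $T$ steps of (2) with new samples and step size $2/(\eta\sqrt T)$. Return the average $\widehat w$ of the $T$ query points.

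**Theorem 3.** *Suppose Assumption 1 and (3) hold, with $\kappa\ge2$ and $\rho\ge3$. For $\eta\in(0,1/60]$, Algorithm 1 achieves $F(\widehat w)-F_*\le2\epsilon$ with probability at least $1-6\eta$. It draws at most*
$$(1+60\eta)\,n_*+C\kappa^2\eta^{-5}\sqrt L\,\ln(L/\eta)\tag{7}$$
*samples, where $C$ is an absolute constant.*

**Remark.** The bound counts samples. The number of subgradient evaluations is larger, since the pool is reused. The second term in (7) has not been optimized, and it is negligible only for very large $L$.

### 4.4. Consequences

**Corollary 1.** *For fixed $\delta\in(0,1)$, we have $N/n_*\to1$ as $\rho\to\infty$, uniformly over $\kappa\ge2$ and $\theta\in(0,1]$. In particular, for fixed $c,G,\epsilon_0$ and $\theta<1$,*
$$N=(2+o(1))\,\frac{c^2G^2}{\epsilon^{2(1-\theta)}}\ln\frac{\epsilon_0}\epsilon\qquad\text{as }\epsilon\to0.$$

*Proof.* Theorem 1 gives $N\ge n_*$. Since $n_*\ge\kappa^2\ln(\rho/2)$, Theorem 3 gives $N/n_*\le1+60\eta+o(1)$ uniformly, for each fixed $\eta\le\min\{\delta/6,1/60\}$. ∎

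For sharp interpolation problems, the answer is exact at every sample size.

**Corollary 2.** *Let $\kappa>1$. Consider problems with convex $G$-Lipschitz losses $f\ge0$, with $F_*=0$, $\Delta(w_0)\le R$, and $F\ge(G/\kappa)\Delta$ on $\mathcal K$. The minimax value of $\mathrm E\,\Delta(\widehat w)^2$ over $n$-sample methods, in the worst case over dimensions and domains, equals $R^2(1-\kappa^{-2})^n$.*

*Proof.* The lower bound is Theorem 1 with $\eta\to0$. The upper bound is the standard analysis of the Polyak step $\gamma=f(w;\xi)/G^2$ in (2). Since $f(w^*;\xi)=0$ almost surely, the next iterate satisfies $\Delta(w^+)^2\le\Delta(w)^2-f(w;\xi)^2/G^2$. Jensen's inequality gives $\mathrm E\Delta(w^+)^2\le(1-\kappa^{-2})\Delta(w)^2$. ∎

## 5. Proof of Theorem 1

We work in the exterior power $\Lambda^t\mathbb R^m$, a Euclidean space of dimension $\binom mt$. For *every* orthonormal basis $e_1,\dots,e_m$ of $\mathbb R^m$, the wedge products $e_I=e_{i_1}\wedge\dots\wedge e_{i_t}$ with $I=\{i_1<\dots<i_t\}$ form an orthonormal basis of this space.

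For $u\in\mathbb R^m$, the interior product $\iota_u:\Lambda^t\mathbb R^m\to\Lambda^{t-1}\mathbb R^m$ is the linear map given by
$$\iota_u(v_1\wedge\dots\wedge v_t)=\sum_{i=1}^t(-1)^{i-1}\langle u,v_i\rangle\,v_1\wedge\dots\wedge v_{i-1}\wedge v_{i+1}\wedge\dots\wedge v_t .$$
It is also linear in $u$. The proof rests on three properties of these maps.

**Lemma 2.** *Let $1\le t\le m$, $p=t/m$ and $v\in\Lambda^t\mathbb R^m$.*

*(a) If $\|u\|=1$, then $\|\iota_uv\|\le\|v\|$.*

*(b) If $n\le m-t$, then any $n$ maps $\iota_{u_1},\dots,\iota_{u_n}$ have a common kernel of dimension at least $\binom{m-n}t$.*

*(c) If $u$ is uniform on $\{\pm m^{-1/2}\}^m$, then*
$$\sqrt{\frac p{1+2/t}}\,\|v\|\le\mathrm E\|\iota_uv\|\le\sqrt p\,\|v\|.$$

*Proof.* In any orthonormal basis, $\iota_{e_j}e_I$ equals $\pm e_{I\setminus\{j\}}$ if $j\in I$, and is zero otherwise. Hence, for $v=\sum_Iv_Ie_I$,
$$\|\iota_{e_j}v\|^2=\sum_{I\ni j}v_I^2.\tag{8}$$
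For (a), choose a basis with $e_1=u$. For (b), choose a basis whose first $n$ vectors span a space containing all the $u_i$. Every $e_I$ with $I\subseteq\{n+1,\dots,m\}$ then lies in all the kernels.

For (c), assume $\|v\|=1$ and put $A_{jk}=\langle\iota_{e_j}v,\iota_{e_k}v\rangle$ in the standard basis. Then $X\triangleq\|\iota_uv\|^2=u^\top Au$. Part (a) gives $0\preceq A\preceq I$, and (8) gives $\operatorname{tr}A=t$. Therefore $\mathrm EX=p$ and
$$\operatorname{Var}X=\frac2{m^2}\sum_{j\ne k}A_{jk}^2\le\frac{2\operatorname{tr}A^2}{m^2}\le\frac{2t}{m^2}=\frac{2p^2}t .$$
The lower bound follows from (4), and the upper bound from Jensen's inequality. ∎

*Proof of Theorem 1.* For a large integer $t$, set
$$m=\Big\lfloor\frac{\kappa^2t}{(1+2/t)^2}\Big\rfloor,\qquad p=\frac tm,\qquad d=\binom mt,\qquad k=\binom{m-n}t.$$
Since $\kappa>1$, we have $m>t+n$ for large $t$. As $t\to\infty$,
$$p\to\kappa^{-2},\qquad k\to\infty,\qquad\frac kd=\prod_{i=0}^{n-1}\Big(1-\frac t{m-i}\Big)\to(1-\kappa^{-2})^n.\tag{9}$$

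Choose a polyhedral norm $|\cdot|$ on $\Lambda^{t-1}\mathbb R^m$ with $(1+2/t)^{-1/2}\|z\|\le|z|\le\|z\|$. Identify $\mathbb R^d$ with $\Lambda^t\mathbb R^m$, and define
$$f_a(w;u)=G\,|\iota_u(w-a)|,\qquad u\text{ uniform on }\{\pm m^{-1/2}\}^m.$$
Property 1 follows from Lemma 2(a). Lemma 2(c) gives
$$\frac{G\sqrt p}{1+2/t}\|w-a\|\le F_a(w)\le G\sqrt p\,\|w-a\|.$$
The choice of $m$ ensures $\sqrt p/(1+2/t)\ge1/\kappa$. Together with (9), this proves Property 2 for large $t$.

For Property 3, put $\alpha=\eta/2$ and draw $a\sim\mathcal N(0,\tau^2I_d)$ with $\tau^2=R^2/((1+\alpha)d)$. Give the method the pairs $(u_i,\iota_{u_i}a)$ for $i\le n$. These determine the sample functions completely.

Condition on $u_1,\dots,u_n$ and on the randomness of the method. By Lemma 2(b), the common kernel contains a subspace $U$ of dimension $k$. Let $P_U$ be the orthogonal projection onto $U$. The output $\widehat w$ depends only on $a-P_Ua$, so it is independent of $P_Ua$. Moreover,
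$$\|\widehat w-a\|\ge\|P_U\widehat w-P_Ua\|.$$
Among balls of a given radius, the one centered at the origin has the largest measure under a centered Gaussian (Anderson, 1955). With Chebyshev's inequality, this gives
$$\Pr\big(\|\widehat w-a\|^2<(1-\alpha)k\tau^2\big)\le\Pr\big(\chi_k^2<(1-\alpha)k\big)\le\frac2{\alpha^2k}.$$
Likewise, $\Pr(\|a\|>R)\le2/(\alpha^2d)$. So with probability at least $1-4/(\alpha^2k)$,
$$\|a\|\le R\qquad\text{and}\qquad\|\widehat w-a\|\ge R\sqrt{\frac{1-\alpha}{1+\alpha}\cdot\frac kd}\ge(1-\alpha)R\sqrt{\frac kd}.$$
Some fixed $a$ gives this event at least the same conditional probability. By (9), Property 3 holds for large $t$.

It remains to deduce $N\ge n_*$. Take $w_0=0$ and $R=\kappa\epsilon_0/((1+\eta)G)$. Property 2 gives $F_a(0)\le\epsilon_0$ whenever $\|a\|\le R$. For $w\in\mathcal S_\epsilon$, it also gives
$$\|w-a\|\le\frac\kappa GF_a(w)=c\,\epsilon^{\theta-1}F_a(w)\le c\,F_a(w)^\theta,$$
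which is (3). By Properties 2 and 3, with probability at least $1-\eta$,
$$F_a(\widehat w)\ge\frac{1-\eta}{1+\eta}\,\epsilon_0(1-\kappa^{-2})^{n/2}.$$
If $n<n_*$, then for small $\eta$ the right side exceeds $2\epsilon$ and $1-\eta>\delta$. ∎

## 6. Proof of Theorem 2

Rescale so that $G=\epsilon=1$. Then $c=\kappa$ and $\epsilon_0=\rho$. Put
$$p=(1+\eta)\kappa^{-2},\qquad h=\frac\rho{\sqrt{pd}},\qquad\mathcal K=[-h,h]^d,\qquad w_0=0.$$
The assumption on $d$ implies
$$2h/\sqrt\eta\le\kappa^{-\theta/(1-\theta)}.\tag{10}$$
Let $\xi\subseteq\{1,\dots,d\}$ contain each index independently with probability $p$. For $a\in\{\pm h\}^d$, define
$$f_a(w;\xi)=\Big(\sum_{j\in\xi}(w_j-a_j)^2\Big)^{1/2}.$$
These functions are convex and $1$-Lipschitz. The unique minimizer of $F_a$ is $a$, and $F_a(0)\le h\sqrt{pd}=\rho$. So Assumption 1 holds.

We next verify (3). Fix $w\in\mathcal K\setminus\{a\}$, and put $v=w-a$ and $y=\|v\|/\kappa$. We claim that
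$$F_a(w)\ge\min\{y,y^{1/\theta}\}.\tag{11}$$
The variable $X=\sum_{j\in\xi}v_j^2$ has mean $(1+\eta)y^2$. Since $|v_j|\le2h$, its variance is at most $4h^2\,\mathrm EX$. There are two cases.

- If $\mathrm EX\ge4h^2/\eta$, then $\mathrm EX^2\le(1+\eta)(\mathrm EX)^2$, and (4) gives $F_a(w)\ge y$.
- Otherwise $y\le2h/\sqrt\eta$, so (10) gives $y^{(1-\theta)/\theta}\le1/\kappa$. Since $\sqrt X\ge X/\|v\|$, we get $F_a(w)\ge p\|v\|\ge y/\kappa\ge y^{1/\theta}$.

This proves (11). If $F_a(w)\le1$, then (11) forces $y\le1$, and hence $y\le F_a(w)^\theta$. This is (3).

Now draw $a$ uniformly from $\{\pm h\}^d$. Each coordinate is missed by all $n$ samples independently, with probability $q=(1-p)^n$. By (5), $q>32/\rho^2$.

Call a missed coordinate *wrong* if $\widehat w_j$ and $a_j$ have different signs, counting zero as positive. Given the samples and the output, the missed signs are independent and uniform. The number of wrong coordinates is therefore $\mathrm{Binomial}(d,q/2)$. By the Chernoff bound, it is at least $dq/4$ except with probability at most
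$$e^{-dq/16}\le e^{-32/\eta}\le\eta .$$
Each wrong coordinate contributes at least $h^2$ to $\|\widehat w-a\|^2$. On this event,
$$\frac{\|\widehat w-a\|^2}{\kappa^2}\ge\frac{h^2dq}{4\kappa^2}=\frac{\rho^2q}{4(1+\eta)}>4,$$
and (11) gives $F_a(\widehat w)>2$. Averaging over $a$ yields a fixed hard instance. ∎

## 7. Proof of Theorem 3

We keep the normalization of Section 4.3. Lemma 1 then gives $\Delta(w_0)\le\rho$ and
$$F(w)-F_*\ge\mu\Delta(w)\qquad\text{whenever }\Delta(w)>1.\tag{12}$$
We need three lemmas. The first shows that a stage has nearly the optimal rate when its distance estimate is accurate.

**Lemma 3.** *Let $x\in\mathcal K$ and $r\ge1/\eta$ satisfy $\Delta(x)\le r\le(1+5\eta)\Delta(x)$. Run (2) from $x_0=x$ with new samples and step size $\mu r$. Then $\mathrm E\Delta(x_b)^2\le\beta^b\Delta(x)^2$.*

*Proof.* Write $\Delta_i=\Delta(x_i)$. By (12), $F(x_i)-F_*\ge\mu(\Delta_i-1)$. Expanding the squared distance to $x_i^*$ and using $1\le\eta r$, we obtain
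$$\mathrm E\Delta_{i+1}^2\le\mathrm E\Delta_i^2-2\mu^2r\,\mathrm E\Delta_i+(1+2\eta)\mu^2r^2.\tag{13}$$

We next bound the overshoot $Y_i=(\Delta_i-r)_+$. Let $z_i$ be the point of $[x_i^*,x_i]$ at distance $\min\{r,\Delta_i\}$ from $x_i^*$. Then
$$\|x_i-z_i\|=Y_i,\qquad Y_{i+1}\le\|x_{i+1}-z_i\|,\qquad F(z_i)\le F(x_i).$$
Expanding the squared distance to $z_i$ gives $\mathrm EY_{i+1}^2\le\mathrm EY_i^2+\mu^2r^2$. Since $Y_0=0$ and $(b-1)\mu^2\le\eta^2$, we have $\mathrm EY_i^2\le\eta^2r^2$ for $i<b$.

The pointwise inequality $\Delta_i^2\le r\Delta_i+rY_i+Y_i^2$ now gives $r\,\mathrm E\Delta_i\ge\mathrm E\Delta_i^2-2\eta r^2$. Substitute this into (13), and use $(1+6\eta)(1+5\eta)^2\le1+20\eta$. For $i<b$,
$$\mathrm E\Delta_{i+1}^2\le(1-2\mu^2)\,\mathrm E\Delta_i^2+(1+20\eta)\mu^2\Delta_0^2 .$$
We have $0\le1-2\mu^2\le1$ and $(1-2\mu^2)^b\le1-2b\mu^2+2b(b-1)\mu^4$. Iterating therefore gives
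$$\frac{\mathrm E\Delta_b^2}{\Delta_0^2}\le1-2b\mu^2+2\eta^2b\mu^2+(1+20\eta)b\mu^2\le1-(1-21\eta)b\mu^2\le\beta^b,$$
where the last step is Bernoulli's inequality. ∎

The second lemma shows that one batch tests the distance to the optimal set.

**Lemma 4.** *Fix $x\in\mathcal K$ and $r\ge1/\eta$, and let $X$ be a new batch.*

*(a) If $\Delta(x)\le(1-\eta)r$, then $\mathrm Eq_{x,r}(X)\le1/8$.*

*(b) If $\Delta(x)>(1+2\eta)r$, then $\mathrm Eq_{x,r}(X)\ge7/8$.*

*Proof.* Let $z$ minimize $F(w)+\frac\lambda2\|w-x\|^2$ over $\mathcal K$. Comparison with $x^*$ gives $\|z-x\|\le\Delta(x)$. If $\|z-x\|\le2r$, the optimality condition for $z$ gives
$$F(z)-F_*\le\lambda\langle x-z,z-z^*\rangle\le\tfrac\mu2\Delta(z),$$
and (12) forces $\Delta(z)\le1$. Hence
$$\min\{2r,\Delta(x)-1\}\le\|z-x\|\le\Delta(x).\tag{14}$$

The iterates (6) satisfy $\|y_{i+1}-x\|\le(1-1/i)\|y_i-x\|+1/(\lambda i)$. By induction, $\|y_i-x\|\le1/\lambda$, so the numerator in (6) has norm at most $2$. Put $e_i=\mathrm E\|y_i-z\|^2$. Strong convexity gives
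$$e_{i+1}\le\Big(1-\frac2i\Big)e_i+\frac4{\lambda^2i^2}.$$
Thus $e_2\le4/\lambda^2$, and induction gives $e_{i+1}\le4/(\lambda^2i)$. In particular,
$$e_{s+1}\le64\kappa^2r^2/s\le\eta^2r^2/8 .$$
So $\|y_{s+1}-z\|\le\eta r$ with probability at least $7/8$. By (14), $\|z-x\|\le(1-\eta)r$ in case (a), and $\|z-x\|>(1+\eta)r$ in case (b). Both claims follow. ∎

The third lemma allows the pool to be reused. It is a form of the monitor argument of Bassily et al. (2016), and we include its proof.

**Lemma 5.** *Let $X_1,\dots,X_M$ be independent with law $P$, and write $Pq=\int q\,dP$. For $k=1,\dots,Q$, let $q_k$ be a $[0,1]$-valued function, chosen using only an independent random seed and the earlier answers. The $k$-th answer is*
$$a_k=\frac1M\sum_{i=1}^Mq_k(X_i)+\sigma Z_k,$$
*where the $Z_k$ are new standard normals. Then*
$$\mathrm E\max_k|a_k-Pq_k|\le\sigma\sqrt{2\ln(2Q)}+\frac{\sqrt Q}{2\sigma M}.$$

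*Proof.* Let the transcript $H$ consist of the seed and all answers. Let $k$ be the first index with the largest error. Put $q_H=q_k$ if $a_k\ge Pq_k$, and $q_H=1-q_k$ otherwise. The function $q_H$ is determined by $H$, and
$$\max_k|a_k-Pq_k|\le\sigma\max_k|Z_k|+\frac1M\sum_i\big(q_H(X_i)-Pq_H\big).$$
The first term has mean at most $\sigma\sqrt{2\ln(2Q)}$.

Fix $i$, and let $H'$ be the transcript obtained when $X_i$ is replaced by an independent copy. Then $H'$ is independent of $X_i$ and has the same law as $H$. Hence $\mathrm Eq_{H'}(X_i)=\mathrm EPq_H$.

Condition on the pool and on the copy. Given a common history, the next answers in the two runs are Gaussians of variance $\sigma^2$ whose means differ by at most $1/M$. By the chain rule, the Kullback–Leibler divergence between the two transcript laws is at most $Q/(2\sigma^2M^2)$. Pinsker's inequality gives
$$\mathrm Eq_H(X_i)-\mathrm Eq_{H'}(X_i)\le\frac{\sqrt Q}{2\sigma M}.$$
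Averaging over $i$ proves the lemma. ∎

*Proof of Theorem 3.* The algorithm makes at most $Q$ tests, and we pad them with zero queries if necessary. Its iterates depend on the pool only through the answers. So Lemma 5 applies, with the stream of new samples as the seed, and its bound is at most $\eta$. By Markov's inequality, all answers are within $1/4$ of their population means with probability at least $1-4\eta$. On this event, Lemma 4 shows that every test satisfies
$$\text{far}\ \Rightarrow\ \Delta(x)>(1-\eta)r,\qquad\qquad\text{near}\ \Rightarrow\ \Delta(x)\le(1+2\eta)r.\tag{15}$$

Let $\mathcal F_k$ be generated by the pool, all the Gaussian variables, and the samples assigned to the first $k$ stages. Let $A_k$ be the event that the SSG steps of stages $1,\dots,k$ are executed, with
$$\Delta(w_{i-1})\le\widehat r_i\le(1+5\eta)\Delta(w_{i-1})\qquad\text{for all }i\le k.$$
Then $A_k\in\mathcal F_{k-1}$. Define $V_0=\Delta(w_0)^2$. For $k\ge1$, let $V_k=\beta^{-bk}\Delta(w_k)^2$ on $A_k$, and $V_k=0$ elsewhere. By Lemma 3, $(V_k)$ is a nonnegative supermartingale. Since $V_0\le\rho^2$, the maximal inequality shows that with probability at least $1-\eta^2$,
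$$\max_kV_k\le\rho^2/\eta^2.\tag{16}$$

Assume (15) and (16). We show by induction that $A_k$ holds for every executed stage. The previous stage and (16), or the initial bound when $k=1$, give $\Delta(w_{k-1})\le\rho/\eta\le r_J$. So the untested label at index $J$ also satisfies (15). The bisection therefore finds $j$ with
$$(1-\eta)r_{j-1}<\Delta(w_{k-1})\le(1+2\eta)r_j=\widehat r_k .$$
Since $(1+2\eta)(1+\eta)/(1-\eta)\le1+5\eta$, the event $A_k$ holds.

If the loop exits early, (15) shows that the current point has $\Delta\le(1+2\eta)/\eta$. Otherwise $\beta^{bK}\le\rho^{-2}$, and (16) gives $\Delta(w_K)\le1/\eta$. In both cases, step 3 starts within distance $2/\eta$ of $\mathcal K_*$. Conditionally on the past, the standard bound for averaged SSG gives
$$\mathrm E[F(\widehat w)-F_*]\le\frac2{\eta\sqrt T}\le2\eta\epsilon .$$
So step 3 fails with probability at most $\eta$. The total failure probability is at most $4\eta+\eta^2+\eta\le6\eta$.

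It remains to count the $bK+Ms+T$ samples. Put $\ell=-\ln(1-\mu^2)\ge\mu^2$. Since $\mu^2\le1/4$,
$$\ell-\ln(1/\beta)=\ln\Big(1+\frac{21\eta\mu^2}{1-\mu^2}\Big)\le28\eta\ell .$$
Hence $\ln(1/\beta)\ge(1-28\eta)\ell\ge\mu^2/2$, and
$$bK\le(1+60\eta)\frac{2L}\ell+b=(1+60\eta)\,n_*+O(\kappa^2).$$
Also $K\le1+4L/\eta^2$ and $J\le1+2L/\eta$. It follows that
$$Q=O\big(\eta^{-2}L\ln(L/\eta)\big),\qquad M=O\big(\eta^{-3}\sqrt L\ln(L/\eta)\big).$$
With $s=O(\kappa^2/\eta^2)$ and $T=O(\kappa^2/\eta^4)$, this proves (7). ∎

## 8. Conclusion

Under growth on the target sublevel set alone, with $\kappa\ge2$ and fixed confidence, the optimal dimension-free rate per sample is $\sqrt{1-\kappa^{-2}}$ to leading order. In high dimension, the logarithm in the complexity of ASSG is therefore a statistical cost, which no reuse of data removes. We have not determined the sample complexity in each fixed dimension or the optimal lower-order term. We also do not know whether the leading constant can be attained on noisy problems with only one subgradient evaluation per sample.

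## References

- Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 1955.
- Anschuetz, E., Chen, C.-F., Kiani, B., and King, R. Strongly interacting fermions are nontrivial yet nonglassy. *Phys. Rev. Lett.*, 2025.
- Asi, H. and Duchi, J. Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity. *SIAM J. Optim.*, 2019.
- Avetisyan, A., Dvinskikh, D., Gasnikov, A., Temlyakov, V., Tupitsa, N., and Turdakov, D. Stochastic optimization and data science. arXiv:2605.16875, 2026.
- Bandeira, A., Boedihardjo, M., and van Handel, R. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
- Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- Burnashev, M. and Zigangirov, K. An interval estimation problem for controlled observations. *Probl. Inf. Transm.*, 1974.
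- Chadha, K., Cheng, G., and Duchi, J. Accelerated, optimal and parallel: Some results on model-based stochastic optimization. *ICML*, 2022.
- Davis, D., Drusvyatskiy, D., and Charisopoulos, V. Stochastic algorithms with geometric step decay converge linearly on sharp functions. *Math. Program.*, 2024.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- Feldman, V. and Steinke, T. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.
- Foster, D., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.
- Goffin, J.-L. On convergence rates of subgradient optimization methods. *Math. Program.*, 1977.
- Juditsky, A. and Nesterov, Y. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. *Stochastic Systems*, 2014.
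- Karp, R. and Kleinberg, R. Noisy binary search and its applications. *SODA*, 2007.
- Masiha, S., Kiyavash, N., and Thiran, P. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.
- Polyak, B. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.*, 1969.
- Ramdas, A. and Singh, A. Optimal rates for stochastic convex optimization under Tsybakov noise condition. *ICML*, 2013.
- Shapiro, A. and Homem-de-Mello, T. On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs. *SIAM J. Optim.*, 2000.
- Xu, Y., Lin, Q., and Yang, T. Stochastic convex optimization: Faster local growth implies faster global convergence. *ICML*, 2017. See also arXiv:1607.01027.
- Yang, T. and Lin, Q. RSG: Beating subgradient method without smoothness and strong convexity. *JMLR*, 2018.
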